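# Scarce Social Support and the Emergence of Influencers in Content Markets with Resharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a content market in which $N$ members divide limited attention among each other and reshare what they receive. Items spread as independent cascades along Poisson links, and every member's interest in every item is bounded below by a positive constant. Suppose that, up to a constant factor, the reward for sharing an item held by $k$ others is proportional to $r(k)$, where $r(k)$ is nonincreasing and $kr(k)$ is nondecreasing. We call $I=Nr(N)/r(1)$ the inflation of social support. For a fixed and sufficiently large minimum attention budget $M$, the fraction of the optimal welfare that is guaranteed over all budget profiles is $\Theta(1/I)$, for the best and the worst Nash equilibrium alike. Ordinary likes have $I=N$. With support $N/k$ per share, every equilibrium makes all but a fraction $3/(M+1)$ of the possible deliveries. Finally, with identical interests and ordinary likes, spacing the budgets evenly over any fixed interval above $1$ produces a dominant member or a small closed core in every equilibrium of a large community. Each member then receives only $O(N^{4/5})$ of the $N$ items.

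## 1. Introduction

When can approval do the work of money? In a market, prices lead self-interested agents to an efficient outcome, even though each agent deals with only a few others. In a social media community, the natural candidate for this role is social support, such as likes and shares.

Su and Marbach [1] formalize this idea. Their content market has one designated influencer, who collects content from producers and passes it on to consumers. They show that some Nash equilibrium maximizes the social welfare. In a large community this remains true when producers observe only the influencer, provided that the influencer's attention grows linearly with the community. They leave open how an influencer emerges, and what is necessary for all equilibria to be efficient.

In this paper no influencer is designated. Every member can reshare, and attention need not grow with the community. In such a market one difference between likes and money becomes decisive. The supply of money is limited, whereas a popular item can earn new likes for every member who shares it. We study two questions:

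1. *Social Support as a Currency:* Which ways of issuing social support lead to efficient equilibria?
2. *Emergence of Influencers:* Do influencers arise among nearly identical members, and does the community gain from them?

We assume that a member who follows another at rate $\mu$ picks up each of its items independently with probability $1-e^{-\mu}$, and that all interests lie in an interval $[b,1]$ with $b>0$. Our main results are as follows.

*Efficiency and Inflation:* Suppose that each member's reward for sharing an item held by $k$ others is proportional to $r(k)$ up to a constant factor, with $r(k)$ nonincreasing and $kr(k)$ nondecreasing. The inflation $I=Nr(N)/r(1)$ measures how much the total reward for an item grows as it spreads. Fix a sufficiently large minimum budget $M$. In the worst case over budgets, both the best and the worst equilibrium achieve a fraction $\Theta(1/I)$ of the optimal welfare. Within this class of schemes, social support therefore guarantees a constant fraction of the optimum if and only if its inflation is bounded.

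*Free and Scarce Support:* The support of [1] has inflation $N$. If one member has a large enough constant budget and the others have budget $M$, then in every equilibrium the others follow only that member, and each receives $O(1)$ items. With support $N/k$ per share, and any budgets of at least $M$, every equilibrium misses at most a fraction $3/(M+1)$ of all deliveries. For $17\le M\le N$ it misses at most $e^{10-M}$, which is optimal up to an absolute constant factor when all budgets equal $M$.

*Emergence of Influencers:* Suppose that interests are identical, support is free, and budgets are evenly spaced over a fixed interval above $1$, however short. In every equilibrium of a large community, either one member receives on average more than half of the others' attention, or $O(N^{4/5})$ members follow only each other and produce a constant share of what everyone reads. In both cases each member receives only $O(N^{4/5})$ items.

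Section 2 reviews related work, and Sections 3–5 define the model and the game. Sections 6–8 state the results, which we discuss in Sections 9 and 10. The proofs are in the appendices.

## 2. Related Work

### 2.1 Network Formation with Limited Attention

Hegde, Massoulié and Viennot [2] study resharing over perfectly reliable links. For identical interests and budgets of at least three links, they bound the price of anarchy by $1+1/(\bar\Delta-2)$, where $\bar\Delta$ is the average budget. We show that with Poisson links even the best equilibrium can be inefficient by a factor of order $N$, and we determine which support schemes in a broad class prevent this.

Hu, Li and Tan [3] use Poisson attention with budgets, for one message that is transmitted in two rounds. In their echo-chamber equilibrium, slightly raising one player's budget attracts attention to that player and benefits the whole chamber. Our model has $N$ sources and cascades of unlimited depth, and in it additional attention for a few members can destroy almost all welfare.

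Bloch and Dutta [4] obtain stars in a model with endogenous link strengths. Galeotti and Goyal [5] derive a small core of informed agents from costly information acquisition. In our model all members hold original content, and the issue is whose content circulates. The cascades follow the independent cascade model [6], with probabilities chosen by the receivers.

### 2.2 Rewards for Rare Information

Aldous [7] studies gossip games in which the value of an item decreases with the rank of its recipient, and agents choose costly communication rates. Kleinberg and Oren [8] study how dividing credit spreads researchers over projects. The idea of dividing a reward among those who earn it is thus not new. Our contribution is to determine how fast the reward has to fall when the network is itself an equilibrium outcome.

It is also known that paying marginal contributions makes an optimal allocation an equilibrium (see [9]). That argument does not control the other equilibria.

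### 2.3 Techniques

Our lower bounds on welfare add up first-order conditions, as in local smoothness arguments [10]. The formula for the derivatives is a version of Russo's formula from percolation. Lemma 4 adapts an argument of O'Donnell and Servedio [11] for monotone decision trees.

## 3. Mathematical Model

The community $C$ has $N\ge5$ members. Each member produces one item, and reshares every item that it receives.

### 3.1 Following Rates

Member $y$ has a rate budget $M_y>0$. It chooses rates $\mu(x|y)\ge0$, $x\ne y$, whose sum is at most $M_y$. We say that $y$ follows $x$ if $\mu(x|y)>0$. We set $\mu(y|y)=0$ and $\mu(S|y)=\sum_{x\in S}\mu(x|y)$.

**Assumption 1.** For each item and each pair $x\neq y$, the link from $x$ to $y$ is open independently with probability $\theta(\mu(x|y))$, where $\theta(\mu)=1-e^{-\mu}$.

This is the probability that $y$, checking $x$ at the times of a Poisson process, does so while the item is visible. The function $\theta$ satisfies the assumptions of [1].

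Let $A_z$ be the set of members who are reachable from $z$ along the open links for the item of $z$, including $z$ itself. For $y\ne z$, let $A_z^{-y}$ be the corresponding set when $y$ is removed.

### 3.2 Content and Social Welfare

Let $B(z|y)$ be the probability that the item of $z$ is of interest to $y$.

**Assumption 2.** Producer $z$ chooses $(B(z|y))_{y\in C}$ from a nonempty compact convex set $\mathcal B_z\subseteq[b,1]^N$, where $b>0$.

This covers the topic model of [1] when producers may randomize over topics. The social welfare and the fraction of missed deliveries are
$$\Phi=\sum_z\sum_{y\ne z}B(z|y)\,P(y\in A_z),\qquad m=\frac1{N^2}\sum_z E\big[N-|A_z|\big].$$
Let $\Phi^*$ be the largest welfare that is feasible under the budgets. Let $\Phi_\infty\ge\Phi^*$ be the largest welfare that would be possible if every item reached every member.

### 3.3 Discussion

Unlike in [1], all members reshare, an item counts once towards a member's utility, and there are no outside sources. Our negative results therefore do not contradict the results of [1]. They show that those results depend on resharing being reserved to the influencer.

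## 4. Social Support

When $y$ shares the item of $z$, it obtains support $\sigma_y(z,k)\ge0$. Here $k=|A_z^{-y}|$ is the number of members who hold the item independently of $y$. The function $\sigma_y$ may depend continuously on the content choices and on the rates of the other members, but not on the rates of $y$. We call $\sigma$ a *support scheme*. The total reward of $y$ for the item is
$$w_y(z,k)=B(z|y)+\sigma_y(z,k).$$

**Definition 1.** Let $r:\{1,\dots,N\}\to(0,\infty)$ be nonincreasing, with $kr(k)$ nondecreasing. A scheme has *profile* $r$ and *tolerance* $\beta\in(0,1]$ if, for all rates and content choices, there are numbers $c_y>0$ such that
$$\beta c_y r(k)\le w_y(z,k)\le c_y r(k)\qquad\text{for all } y,z,k. \tag{1}$$
Its *inflation* is $I=Nr(N)/r(1)\in[1,N]$.

The factors $c_y$ allow members with many followers to earn more. We use the following schemes.

*Free support.* The expected number of likes that a share earns from the followers of $y$ is
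$$F_y(z)=\sum_v\theta(\mu(y|v))B(z|v).$$
Free support is $\sigma_y(z,k)=F_y(z)$. This is the support of the influencer in [1], except that we also count a like by the author. It has $r\equiv1$, $\beta=b$ and $I=N$, as does the scheme $\sigma\equiv0$.

*Fixed-supply support.* Here $\sigma_y(z,k)=N/k$, so $r(k)=N/k$, $\beta=1/2$ and $I=1$. If no sharer of an item depends on another, the sharers divide $N$ units equally. In general they obtain at most $N(1+\ln N)$ units, because the $i$-th sharer has $k\ge i$. The intermediate schemes $\sigma_y(z,k)=(N/k)^\alpha$, $0\le\alpha\le1$, have $\beta=1/2$ and $I=N^{1-\alpha}$.

*Scarce likes.* Here $\sigma_y(z,k)=(N/k)F_y(z)$. Support comes only from followers, but it is discounted by the popularity of the item. A member without followers earns no support, so we analyze this scheme separately from Definition 1.

## 5. Game and Nash Equilibrium

As in [1], we treat following and producing as separate decisions.

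**Definition 2.** A choice of rates and content is a *Nash equilibrium* if

1. the rates of each member $y$ maximize
$$U_y=\sum_{z\ne y}E\big[\mathbf 1\{y\in A_z\}\,w_y(z,|A_z^{-y}|)\big],$$
2. the content of each producer $z$ maximizes $\sum_{y\ne z}B(z|y)P(y\in A_z)$, the expected number of members who like its item.

**Proposition 1.** Every support scheme has a Nash equilibrium.

The proof is in Appendix A.

## 6. Results on Nash Equilibria for Scarce Support

Our first efficiency result holds for all equilibria, and requires no upper bound on the budgets.

**Proposition 2.** Suppose that all budgets are at least $M$. Every Nash equilibrium satisfies $\Phi\ge\Phi_\infty-mN^2$, and the following holds.

a) Under fixed-supply support, $m\le 3/(M+1)$.

b) Under fixed-supply support, $m\le e^{10-M}$ if $17\le M\le N$.

c) Under scarce likes, $m\le18/(bM)$.

We prove Proposition 2 in Appendix B. A member with budget $M$ has no open incoming link with probability at least $e^{-M}$. If all budgets equal $M$, every choice of rates therefore has $m\ge(1-1/N)e^{-M}$. In that case a central planner could improve on b) by at most an absolute constant factor.

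## 7. Efficiency of a Support Scheme

In this section we fix a scheme with tolerance $\beta$ and inflation $I$. We first bound the welfare from below.

**Proposition 3.** If all budgets are at least $M$ and $\beta M\ge6$, then every Nash equilibrium satisfies
$$\Phi\ge\frac{bN(N-1)}{9I}.$$

The next result shows that one attentive member can force the welfare down to this order.

**Proposition 4.** Let $M>0$, and suppose that some member has budget
$$H\ge\frac{4e^{2M}}{\beta^2}\cdot\frac NI.$$
Then in every Nash equilibrium, no member with budget at most $M$ follows another member with budget at most $M$, and
$$\Phi\le(N-1)\sum_{v:\,M_v>M}(1+M_v).$$

For given budgets, consider the infimum and the supremum of $\Phi/\Phi^*$ over all Nash equilibria. Let $\mathrm{eff}_{\rm worst}$ and $\mathrm{eff}_{\rm best}$ be the infima of these two quantities over all budget vectors whose entries are at least $M$.

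**Proposition 5.** If $\beta M\ge6$, then
$$\frac b9\cdot\frac1I\;\le\;\mathrm{eff}_{\rm worst}\;\le\;\mathrm{eff}_{\rm best}\;\le\;\frac{15e^{2M}}{b\beta^2}\cdot\frac1I .$$

Propositions 3–5 are proved in Appendix C.

Proposition 5 is our main result. For fixed $M$, $b$ and $\beta$ with $\beta M\ge 6$, the efficiency of a family of schemes stays bounded away from zero as $N$ grows if and only if the inflation stays bounded. For example, the scheme $(N/k)^\alpha$ has efficiency $\Theta(N^{\alpha-1})$ when $M\ge12$.

## 8. Emergence of Influencers

Proposition 4 requires a large difference in budgets. We next show that for identical interests, small differences suffice. Let $M_{(1)}\ge\dots\ge M_{(N)}$ be the ordered budgets.

**Proposition 6.** Suppose that $B\equiv1$, that support is free or absent, and that all budgets lie in $[M,H]$ with $M>1$. Let $K\le N/2$ be a positive integer such that $\Delta=M_{(K)}-M_{(2K)}$ satisfies
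$$K\Delta^4>2^{16}H^4e^{7H}.$$
Then in every Nash equilibrium each member receives at most $3K$ items in expectation, and at least one of the following holds.

a) There is a member $h$ with $\displaystyle\frac1{N-1}\sum_{v\ne h}\frac{\mu(h|v)}{M_v}>\frac12$.

b) There is a set $D$ of fewer than $3K$ members who follow only each other, and every member of the community obtains at least a fraction $(M-1)/(M+1)$ of its expected items from producers in $D$.

We prove Proposition 6 in Appendix D. For fixed $M>2$ and $\delta>0$, it gives the following picture of a large community with $B\equiv1$ and free support.

- If all budgets equal $M$, then uniform following is an equilibrium, by symmetry and concavity. It is also an equilibrium under fixed-supply support, so by Proposition 2a) each member receives $\Theta(N)$ items.
- If a sufficiently large constant number of budgets is raised to $M+\delta$, then in every equilibrium each member receives $O(1)$ items.
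- If the budgets are evenly spaced over $[M,M+\delta]$, then $\Delta\ge\delta K/N$, and we can take $K=O(N^{4/5})$.

In all three cases, every equilibrium under fixed-supply support delivers $\Theta(N)$ items per member on average.

## 9. Discussion of Results

### 9.1 Social Support as a Currency

Consider an item whose cascade has stopped at $k$ members. A member who follows uniformly encounters it at a rate proportional to $k$, and earns a reward proportional to $r(k)$. The return from searching for the item is therefore proportional to $kr(k)$. Under a fixed supply, this return is the same for an unknown item and a popular one. Under inflation, members compete for items that already circulate, and new items are left with their producers.

### 9.2 Role of Influencers

Under free support each member is right to follow the influencer, who is better informed than anyone else. Once all do so, the community can read only what the influencer reads. By Proposition 4, if one member has budget $H\ge4e^{2M}/b^2$ and the others have budget at most $M$, then welfare of order $N^2$ requires $H$ to be of order $N$. This is the order assumed in [1]. Scarce support removes the requirement.

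### 9.3 Learning

The proofs of Proposition 2a) and b) use only one linear consequence of equilibrium: no member gains to first order by moving towards the rate $M/N$ on every other member. For fixed content, this holds asymptotically on average over time if each member uses projected gradient ascent with step $t^{-1/2}$ in round $t$, because that method has vanishing average regret for bounded linear payoffs [13]. Both bounds then hold for the limit superior of the time average of $m$, whether or not the rates converge.

## 10. Conclusion

In a content market with resharing along Poisson links, and with large enough budgets, the efficiency that a scheme as in Definition 1 guarantees is determined up to constants by its inflation. Three directions remain open.

*Size of the core.* We have no lower bound that matches the exponent $4/5$, and we have not optimized the constants.

*Other forms of attention.* The proofs use the exponential form of $\theta$ and the lower bound $b$ on interests. We do not know how far these can be relaxed.

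*Implementation.* Scarce support requires a platform that can measure $k$. We have not considered collusion or false identities.

## Appendix A. Preliminary Results and Proof of Proposition 1

For the cascade of $z$ we write
$$k=|A_z|,\qquad p=k/N,\qquad \Lambda_y=\mu(A_z|y),\qquad T=\sum_{y\notin A_z}\Lambda_y .$$
We write $\bar E$ and $\bar P$ when $z$ is also drawn uniformly from $C$. The expected number of items that $y$ receives is $n_y=\sum_{z\ne y}P(y\in A_z)$.

The set $A_z^{-y}$ is independent of the links into $y$. Given this set, the event $y\notin A_z$ has probability $e^{-\mu(A_z^{-y}|y)}$, and on this event $A_z=A_z^{-y}$. We use this observation throughout.

### A.1 Proof of Proposition 1

By the observation,
$$U_y=\sum_{z\ne y}E\big[w_y(z,|A_z^{-y}|)\,\theta(\mu(A_z^{-y}|y))\big], \tag{2}$$
which is concave in the rates of $y$. The objective of a producer is linear in its content. A game with compact convex strategy sets, and continuous payoffs that are concave in each player's own strategy, has a Nash equilibrium [12]. ∎

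### A.2 Optimality Conditions

Differentiating (2) with respect to $\mu(x|y)$ gives
$$G(y,x)=\sum_zE\big[w_y(z,k)\,\mathbf 1\{x\in A_z,\ y\notin A_z\}\big].$$
This expression is zero for $x=y$. Let $\lambda_y=\max_xG(y,x)$.

**Lemma 1.** In a Nash equilibrium, each member $y$ spends its whole budget and follows only members $x$ with $G(y,x)=\lambda_y$. Moreover,
$$M_y\lambda_y=\sum_zE\big[w_y(z,k)\Lambda_y\mathbf 1\{y\notin A_z\}\big],\qquad \lambda_y\ge\sum_zE\big[w_y(z,k)\,p\,\mathbf 1\{y\notin A_z\}\big]. \tag{3}$$
If (1) holds at the equilibrium and all budgets are at least $M$, then
$$\bar E\big[r(k)\big(T-\beta Mk(1-p)\big)\big]\ge0. \tag{4}$$

*Proof.* For $x\ne y$ we have $G(y,x)>0$, by the term $z=x$. The first claim is then the first-order condition. The equality in (3) states that $M_y\lambda_y=\sum_x\mu(x|y)G(y,x)$, and the inequality states that $\lambda_y\ge\frac1N\sum_xG(y,x)$. To obtain (4), combine the two parts of (3), divide by $c_y$, apply (1), and sum over $y$, using $p(N-k)=k(1-p)$. ∎

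### A.3 Attention Paid to a Stopped Cascade

The next two lemmas hold for arbitrary rates.

**Lemma 2.** For $y\ne z$ and $t\ge0$,
$$E[\Lambda_y\mathbf 1\{y\notin A_z\}]\le P(y\in A_z)\le\frac{e^{M_y}-1}{M_y}E[\Lambda_y\mathbf 1\{y\notin A_z\}],$$
and $E[(\Lambda_y-t)^+\mathbf 1\{y\notin A_z\}]\le e^{-t-1}$.

*Proof.* Condition on $A_z^{-y}$ and put $\ell=\mu(A_z^{-y}|y)\le M_y$. Then
$$\ell e^{-\ell}\le1-e^{-\ell}\le\frac{e^{M_y}-1}{M_y}\ell e^{-\ell},\qquad(\ell-t)^+e^{-\ell}\le e^{-t-1}.\qquad∎$$

**Lemma 3.** For every $z$ the following holds.

a) $E[s^{k-1}e^{(1-s)T}]\le1$ for $0<s\le1$.

b) $E[T/k]\le\min\{2,\ 3P(k\ge2)\}$.

c) $E[(T-2k)^+]\le1/3$.

*Proof.* Let $P_s$ be the law of the cascade when all rates are multiplied by $s$. It is obtained by keeping each open link of rate $\mu$ independently with probability $\theta(s\mu)/\theta(\mu)\ge s$.

The event $A_z=S$ is the intersection of two independent events. The first is that $z$ reaches all of $S$ by links inside $S$. It is witnessed by a tree with $|S|-1$ links, which survives the thinning with probability at least $s^{|S|-1}$. The second is that no link leaves $S$. Under $P_s$ it has probability $e^{-sT(S)}$, where $T(S)=\sum_{y\notin S}\mu(S|y)$. Hence
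$$P_s(A_z=S)\ge s^{|S|-1}e^{(1-s)T(S)}P(A_z=S).$$
Summing over all $S$ gives a). Summing over $|S|\ge2$ gives
$$E[s^{k-1}e^{(1-s)T}\mathbf 1\{k\ge2\}]\le P_s(k\ge2)\le P(k\ge2). \tag{5}$$

For b), expanding the exponential gives
$$\int_0^1s^{k-1}e^{(1-s)T}\,ds=\frac1k\sum_{i\ge0}\frac{T^i}{(k+1)\cdots(k+i)}\ge\frac Tk-1,$$
since every term with $0\le i\le T-k$ is at least $1$. Integrating a) thus gives $E[T/k]\le2$, and integrating (5) gives $E[(T/k)\mathbf 1\{k\ge2\}]\le2P(k\ge2)$. With $T_1=T(\{z\})$, the event $k=1$ contributes $T_1e^{-T_1}\le1-e^{-T_1}=P(k\ge2)$.

For c), apply a) with $s=1/2$ to
$$(T-2k)^+\le\tfrac2e\,e^{T/2-k}\le\tfrac2{e^2}\,2^{-(k-1)}e^{T/2}.\qquad∎$$

## Appendix B. Proof of Proposition 2

The welfare is the sum of the producers' objectives. Each producer could choose the content that it uses in $\Phi_\infty$, and each missed delivery costs at most $1$. Hence $\Phi\ge\Phi_\infty-mN^2$. Note that $m=\bar E[1-p]$.

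### B.1 Proof of a)

We have $w_y(z,k)=(N/k)\gamma_y$, where $\gamma_y=1+pB(z|y)\in[1,1+p]$. Combining the two parts of (3) and summing over $y$ gives
$$\bar E\Big[\frac1k\sum_{y\notin A_z}\gamma_y(\Lambda_y-Mp)\Big]\ge0. \tag{6}$$
Therefore $Mm\le\bar E[T/k]+\bar E[T]/N$. The first term is at most $2$ by Lemma 3. The second is at most $\bar E[p]=1-m$ by Lemma 2. This gives $m\le3/(M+1)$. ∎

### B.2 Proof of b)

Put $t=M-1$, so that $16\le t\le N$. By (6) we have $m\le\bar E[X]$, where
$$X=\frac1k\sum_{y\notin A_z}\gamma_y(\Lambda_y-tp)\le\frac2k\big(T-\tau(k)\big)^+,\qquad\tau(k)=\frac{tk(N-k)}{N+k}.$$
Let $k^*=N(1-8/t)$, so that $k^*\ge N/2$ and $k^*\ge t-8$. We split the expectation into three ranges.

If $k\ge k^*$, then $tp\ge t-8$, and $X\le\frac4N\sum_{y\notin A_z}(\Lambda_y-(t-8))^+$. By Lemma 2, this range contributes at most $4e^{7-t}$.

Since $\tau(1)\ge t-2$, the event $k=1$ contributes at most $2\sup_{\ell\ge0}(\ell-\tau(1))^+e^{-\ell}\le2e^{1-t}$.

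If $2\le k<k^*$, take $s=1/e$ and $\varphi(k)=0.6\,\tau(k)-k$. Then
$$X\le(T-\tau(k))^+\le e^{(1-s)(T-\tau(k))}\le e^{-\varphi(k)}\,s^{k-1}e^{(1-s)T}.$$
The function $\varphi$ is concave. From $\tau(2)\ge2t-8$ and $\tau(k^*)\ge4k^*$ we obtain $\varphi\ge t-8$ on $[2,k^*]$. By Lemma 3a), this range contributes at most $e^{8-t}$.

The three contributions sum to less than $e^{9-t}=e^{10-M}$. ∎

### B.3 Proof of c)

We may assume that $bM\ge16$. Let $f_y=\sum_v\theta(\mu(y|v))$. Then $bf_y\le F_y(z)\le f_y$ and $P(|A_y|\ge2)\le f_y$. We show that $f_y\ge1/8$ for every $y$.

Let $n=\max_yn_y>0$, let $Y=\{y:f_y\ge n/(2N)\}$, and let $L=\sum_zP(|A_z|\ge2)$. Then $n\le L\le|Y|+n/2$. Hence $Y$ is nonempty and $L\le2|Y|$. For $y\in Y$, (3) and Lemma 2 give
$$\frac{M\lambda_y}{Nf_y}\le2+\sum_zE\Big[\frac{\Lambda_y}k\mathbf 1\{y\notin A_z\}\Big].$$
By Lemma 3b), the right-hand sides sum to at most $2|Y|+3L\le8|Y|$. Thus some $y\in Y$ has $\lambda_y\le8Nf_y/M\le bNf_y/2$.

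For $x\ne y$ we have $\lambda_y\ge G(y,x)\ge bNf_yP(A_x=\{x\})$, and therefore $f_x\ge1/2$. For $y$ itself, (3) gives $\lambda_y\ge bf_y(N-1-n_y)$. Hence $n\ge N/2-1\ge N/4$, and $f_y\ge1/8$.

It follows that $bf_xN/k\le w_x(z,k)\le9f_xN/k$ for all members $x$. So (1) holds at the equilibrium with $r(k)=N/k$ and $\beta=b/9$. Now (4) and Lemma 3b) give $bMm/9\le2$. ∎

## Appendix C. Proofs of Propositions 3–5

### C.1 Proof of Proposition 3

Let $\pi=\bar P(k>N/2)$. By (4),
$$0\le r(1)\,\bar E[(T-2k)^+]+\bar E\big[kr(k)\big(2-\beta M(1-p)\big)\big].$$
The quantity in the last expectation is at most $-r(1)$ if $k\le N/2$, and at most $2Nr(N)=2Ir(1)$ otherwise. By Lemma 3c) we obtain $0\le\frac13-(1-\pi)+2I\pi$, and so $\pi\ge2/(9I)$. An item with $k>N/2$ reaches at least $(N-1)/2$ other members. Hence $\Phi\ge bN\pi(N-1)/2\ge bN(N-1)/(9I)$. ∎

### C.2 Proof of Proposition 4

Fix an equilibrium. We rescale $r$ so that $r(N)=1$ and $r(1)=N/I$, and we divide each $w_y$ by $c_y$. Then $\beta g\le G\le g$, where
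$$g(y,x)=\sum_zE\big[r(k)\mathbf 1\{x\in A_z,\ y\notin A_z\}\big].$$
Let $h$ be the member with budget $H>M$, let $n=n_h$, and let $\varepsilon=r(1)/(\beta H)\le\beta e^{-2M}/4$.

*Step 1: No member holds much that $h$ lacks.* By (3) and Lemma 2 we have $H\lambda_h\le r(1)n$. Hence
$$g(h,v)\le\varepsilon n,\qquad v\in C. \tag{7}$$
In particular $P(h\notin A_v)\le n/4$. Summing over $v\ne h$ gives $N-1-n\le(N-1)n/4$. As $N\ge5$, it follows that $n\ge2$.

*Step 2: The member $h$ holds much that two given members lack.* Let $x\ne y$ have budgets at most $M$. For $z\notin\{x,y\}$, let $A_z^\circ$ be the cascade with both $x$ and $y$ removed, and let $\ell=\mu(A_z^\circ|x)+\mu(A_z^\circ|y)\le2M$. Given $A_z^\circ$, the event $A_z=A_z^\circ$ has probability $e^{-\ell}$. Therefore
$$P(h\in A_z\setminus A_z^\circ)\le E\big[(e^\ell-1)\mathbf 1\{A_z=A_z^\circ,\ h\notin A_z\}\big]\le\frac{e^{2M}-1}{2M}\,E\big[(\Lambda_x+\Lambda_y)\mathbf 1\{h\notin A_z\}\big].$$
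Since $r\ge1$, the sum of these terms over $z$ is at most
$$\frac{e^{2M}-1}{2M}\sum_v\big(\mu(v|x)+\mu(v|y)\big)g(h,v)\le(e^{2M}-1)\varepsilon n .$$
Counting the item of $h$ itself, we also have $\sum_{z\notin\{x,y\}}P(h\in A_z)\ge n-1\ge n/2$. Thus
$$\sum_zP(h\in A_z,\ x\notin A_z,\ y\notin A_z)\ge e^{-2M}\sum_{z\notin\{x,y\}}P(h\in A_z^\circ)>n\Big(\frac{e^{-2M}}2-\varepsilon\Big). \tag{8}$$

*Step 3: Conclusion.* In $G(y,x)-G(y,h)$, the cascades that contain both $x$ and $h$ cancel. By (7) and (8),
$$G(y,x)-G(y,h)<\varepsilon n-\beta n\Big(\frac{e^{-2M}}2-\varepsilon\Big)\le0 .$$
By Lemma 1, $y$ does not follow $x$.

An item can therefore leave its producer only if the producer has a budget above $M$, or a member with such a budget picks the item up directly. The expected number of these items is at most $\sum_{v:M_v>M}(1+M_v)$, and each contributes at most $N-1$ to the welfare. ∎

### C.3 Proof of Proposition 5

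The lower bound follows from Proposition 3 and $\Phi^*\le N(N-1)$.

For the upper bound, give one member the budget $H=4e^{2M}N/(\beta^2I)$ and all others the budget $M$. By Proposition 4, every equilibrium has $\Phi\le(N-1)(H+1)\le\frac54(N-1)H$. Since $M\ge6$, Propositions 1 and 2a) provide feasible rates with $m\le3/7$. Hence $\Phi^*\ge bN(4N/7-1)\ge bN(N-1)/3$. Dividing the two bounds gives the result. ∎

## Appendix D. Proof of Proposition 6

### D.1 Preliminary Result

We first show that a member cannot depend heavily on most members of a large set. We use the convention $A_v^{-v}=\emptyset$.

**Lemma 4.** Consider any network in which the rates of each member sum to at most $H$, and $\sum_zP(x\in A_z)\le\Psi$ for all $x$. For every member $x$ and every set $Y$ of $K$ members,
$$\sum_{v\in Y}\sum_zP(x\in A_z\setminus A_z^{-v})\le2e^{H/2}\Psi\sqrt K .$$

*Proof.* The terms with $z=v$ sum to at most $\Psi$. Now fix $z$. For $v\in Y\setminus\{z\}$, let $q_v\le1-e^{-H}$ be the probability that some link into $v$ is open. Members with $q_v=0$ contribute nothing and are omitted.

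We generate the links into $v$ in two independent steps. We draw a set of candidate links from their law conditioned on being nonempty, and we draw a bit $\xi_v$ with mean $q_v$. The candidates are open if and only if $\xi_v=1$. We run the cascade, and read $\xi_v$ only when a candidate link into $v$ starts at a member who already holds the item. Let $Q_v$ be the indicator that $\xi_v$ is read. It does not depend on $\xi_v$, and $P(v\in A_z)=q_vE[Q_v]$. Put
$$Z=\sum_{v\in Y\setminus\{z\}}Q_v\frac{\xi_v-q_v}{1-q_v}.$$
In the order in which the bits are read, the terms are martingale differences. Hence
$$E[Z^2]=\sum_v\frac{q_vE[Q_v]}{1-q_v}\le e^HE|A_z\cap Y|.$$

Let $\chi=\mathbf 1\{x\in A_z\}$. It is nondecreasing in $\xi_v$, and does not depend on $\xi_v$ when $Q_v=0$. Conditioning on everything except $\xi_v$ gives
$$E\Big[\chi\, Q_v\frac{\xi_v-q_v}{1-q_v}\Big]=q_vE\big[\chi|_{\xi_v=1}-\chi|_{\xi_v=0}\big]=P(x\in A_z\setminus A_z^{-v}).$$
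The sum of these terms over $v$ is $E[\chi Z]\le\big(e^HP(x\in A_z)\,E|A_z\cap Y|\big)^{1/2}$. By the Cauchy–Schwarz inequality, the sum over $z$ is at most $(e^H\Psi\cdot K\Psi)^{1/2}$. ∎

### D.2 Proof of Proposition 6

Fix an equilibrium. The reward $w_y$ does not depend on $z$ or $k$, so we rescale it to $1$. Each member $y$ then maximizes $n_y$. By (3) and Lemma 2,
$$M\lambda_y\le n_y\le(e^H-1)\lambda_y. \tag{9}$$
Since $\Delta\le H$, we also have $N\ge2K$ and $K>2^{16}e^{7H}$.

*Step 1: A closed core.* The expected number of items held by $x$ or $y$ is
$$J(x,y)=\sum_zP\big(A_z\cap\{x,y\}\ne\emptyset\big)=1+n_y+G(y,x).$$
This function is symmetric in $x$ and $y$. Let $\Psi=\max_{x,y}J(x,y)$, and let
$$D=\{y:1+n_y+\lambda_y=\Psi\}.$$
The set $D$ is nonempty, and every member satisfies $1+n_y+\lambda_y\le\Psi$. If $y\in D$ follows $x$, then $J(x,y)=\Psi$ by Lemma 1. By symmetry, $x\in D$ and $G(x,y)=\lambda_x$. So the members of $D$ follow only each other, and hold only items produced in $D$. In particular $\Psi\le|D|$.

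By (9), every member has $\lambda_y\le\Psi/(M+1)$. For $x\in D$ and $y\notin D$ we obtain
$$\sum_zP(x\in A_z,\ y\in A_z)=1+n_x-G(y,x)\ge\Psi-\lambda_x-\lambda_y\ge\frac{M-1}{M+1}\,n_y .$$
All items counted here are produced in $D$. Thus b) holds as soon as $|D|<3K$.

It suffices to prove that $|D|<3K$ whenever $\Psi\ge4e^H$ or a) fails. Indeed, in that case b) holds and $n_y\le\Psi<3K$ for all $y$. In the remaining case a) holds and $n_y\le\Psi<4e^H\le3K$. From now on we assume that $\Psi\ge4e^H$ or that a) fails.

*Step 2: Members of the core divide their attention.* We first show that
$$\lambda_x-1\ge\Psi e^{-2H}/32,\qquad x\in D. \tag{10}$$
By (9), $\lambda_x\ge(\Psi-1)e^{-H}$. This gives (10) if $\Psi\ge4e^H$.

Suppose instead that $\Psi<4e^H$ and that a) fails. For $v\ne x$, consider the item of $v$ and the items that $v$ picks up directly from their producers. For each item, $x$ has no open incoming link with probability at least $e^{-H}$. As $\theta$ is concave and subadditive, and $\theta(M_v)\ge1/2$,
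$$G(x,v)\ge P(x\notin A_v)+e^{-H}\sum_{z\ne x,v}\theta(\mu(z|v))\ge P(x\notin A_v)+\frac{e^{-H}}2\Big(1-\frac{\mu(x|v)}{M_v}\Big).$$
Averaging over $v\ne x$ gives $\lambda_x\ge1-\frac{\Psi}{N-1}+\frac{e^{-H}}4\ge1+\frac{e^{-H}}8$. This proves (10).

For any member $y$ and $z\ne y$, let $a_{y,z}=\mu(A_z^{-y}|y)/M_y\in[0,1]$. If $y\in D$ follows $x$, then by Step 1,
$$\lambda_x=G(x,y)\le1+\sum_{z\ne y}E\big[\theta(M_ya_{y,z})\,\mathbf 1\{x\notin A_z^{-y}\}\big].$$
We average over $x$ with the weights $\mu(x|y)/M_y$, and use (10) and $\theta(M_ya)\le Ha$. This gives
$$\sum_{z\ne y}E[a_{y,z}(1-a_{y,z})]\ge\frac{\Psi e^{-2H}}{32H},\qquad y\in D. \tag{11}$$

*Step 3: Comparing two members.* Suppose that $|D|\ge3K$. Let $Y$ consist of the first $K$ members in the order of budgets, and let $Y'$ consist of $K$ members of $D$ who are not among the first $2K$. Take $v\in Y$ and $y\in Y'$, and let $d=M_v-M_y\ge\Delta$.

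If a member $u$ rescaled its rates to a total of $t$, it would receive $V_u(t)=\sum_{z\ne u}E[\theta(ta_{u,z})]$ items. We have $V_u(M_u)=n_u$, and by (3), $\lambda_u=\sum_{z\ne u}E[a_{u,z}e^{-M_ua_{u,z}}]$. For $a\in[0,1]$, strong concavity and convexity give
$$\theta(da)\ge a\theta(d)+\tfrac12d^2e^{-d}a(1-a),\qquad e^{da}-1\le a(e^d-1).$$
Together with (11), these imply
$$V_y(M_v)-n_y=\sum_{z\neq y}E\big[e^{-M_ya_{y,z}}\theta(da_{y,z})\big]\ge\lambda_y\theta(d)+\Gamma,\qquad\Gamma=\frac{\Delta^2\Psi e^{-3H}}{64H},$$
$$n_v-V_v(M_y)=\sum_{z\neq v}E\big[e^{-M_va_{v,z}}(e^{da_{v,z}}-1)\big]\le\lambda_v(e^d-1).$$

The member $v$ could use the rates $(M_v/M_y)\mu(\cdot|y)$, omitting the rate on itself. Let $A_z^{-y,-v}$ be the cascade with both members removed, which is empty if $z\in\{y,v\}$. It is contained in $A_z^{-v}$. Since $\theta$ is $1$-Lipschitz and the rates of $v$ are optimal,
$$n_v\ge V_y(M_v)-\eta(y,v),\qquad\text{where}\quad\eta(y,v)=\frac H{M_y}\sum_{z\ne y}E\big[\mu(A_z^{-y}\setminus A_z^{-y,-v}\,|\,y)\big].$$
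In the same way, $n_y\ge V_v(M_y)-\eta(v,y)$. Therefore
$$\lambda_y\theta(d)+\Gamma-\eta(y,v)\;\le\; n_v-n_y\;\le\;\lambda_v(e^d-1)+\eta(v,y).$$
Since $y\in D$, we have $\lambda_v\le\lambda_y-(n_v-n_y)$. Substituting this into the right-hand inequality gives $n_v-n_y\le\lambda_y\theta(d)+e^{-d}\eta(v,y)$. Comparing with the left-hand inequality, we obtain
$$\Gamma\le\eta(y,v)+\eta(v,y). \tag{12}$$

*Step 4: Averaging.* Fix $y\in Y'$. We apply Lemma 4 to the set $Y$ in the network without $y$, and average over $x$ with the weights $\mu(x|y)/M_y$. This gives
$$\sum_{v\in Y}\eta(y,v)\le2He^{H/2}\Psi\sqrt K.$$
For fixed $v\in Y$, the same bound holds for $\sum_{y\in Y'}\eta(v,y)$. Averaging (12) over all $K^2$ pairs thus gives $\Gamma\le4He^{H/2}\Psi/\sqrt K$. This is equivalent to $K\Delta^4\le2^{16}H^4e^{7H}$, which contradicts the choice of $K$. Hence $|D|<3K$, and the proposition follows. ∎
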